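# Worst-Case Information Loss and Accuracy of Inference for Simulator-based Models under a Fixed Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free inference with the Jensen–Shannon divergence (JSD) is designed for simulators with categorical output, so any other output must first be quantized. We study the worst-case cost of this step. One quantizer with $k$ categories is chosen with knowledge of the model, before the data are seen, and is applied to each of $n$ independent observations. The sample space is arbitrary and the parameter ranges over a $d$-dimensional cube. For models whose JSD is comparable with the squared parameter distance, the minimax radius of a confidence ball is

$$\max\left\{(nk^{2/d})^{-1/(d+4)},\ (n\ln k)^{-1/(d+2)},\ n^{-1/2}\right\}.$$

This holds up to a factor $n^{o(1)}$ whenever $k\to\infty$, and up to constants when $k\ge n^{\gamma}$ with $\gamma>d/(d+2)$. The root-$n$ rate thus requires $\exp(cn^{d/2})$ categories in the worst case, whereas $O(\ln n)$ suffice if the quantizer may be revised between batches. Suppose in addition that the root density has Hölder smoothness $s>1$ in the parameter and that the score has a bounded moment of order $2s$. Then the worst-case fraction of JSD that is lost, and likewise of Fisher information, has exact order $(\ln k)^{-2(s-1)/d}$. The lower bounds assume that the constants defining the model classes are large enough, and the cost of simulation is not counted.

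## 1. Introduction

A simulator-based model produces draws from a distribution $P_\theta$ without offering a usable formula for it. When the draws lie in a finite alphabet, Corander et al. (2022) compare observed and simulated category frequencies by the JSD, and obtain estimators, tests and confidence sets. Many simulators instead return a trajectory, an image or a genome. Corander et al. suggest quantizing continuous output, and they end with two questions: how much information does a quantization lose, and how accurate can the inference be for large samples? We answer these questions in the minimax sense, for quantizers that are fixed before the data are seen and whose number of categories grows.

At a single parameter value, the loss is well understood. One quantizes the $d$-dimensional score, and under a moment condition the loss of Fisher information is $O(k^{-2/d})$, see Graf and Luschgy (2000). For smooth densities on $\mathbb R^p$, high-resolution theory gives losses of order $k^{-2/p}$ (Poor, 1988; Gupta and Hero, 2003). Convergence under refinement of the partition is treated by Vajda (2002), and approximation of experiments by multinomial ones by Müller (1979).

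In inference, however, the parameter is unknown, so the same categories must serve all of its values. The dimension $p$ of a simulator's output may also be too large for $k^{-2/p}$ to say anything. We therefore make no assumption on the sample space, and obtain two results.

- Suppose that the JSD between $P_\theta$ and $P_{\theta'}$ is comparable with $|\theta-\theta'|^2$, which guarantees the rate $n^{-1/2}$ from raw data (Le Cam, 1973). After the best fixed quantization, the worst-case rate has the three regimes displayed in the abstract (Theorem 3). Adding categories helps until $k\approx n^{d/(d+2)}$. The exponent then stays at $1/(d+2)$ for all polynomially large alphabets.
- Under smoothness of order $s>1$ and a moment condition on the score, the worst-case fraction of JSD lost has exact order $(\ln k)^{-2(s-1)/d}$ (Theorem 11).

The closest earlier results concern inference under communication constraints. Pensia, Jog and Loh (2024) show that quantization costs at most a logarithmic factor for two hypotheses, but can require $\Omega(M)$ observations for $M$ hypotheses. Gopi et al. (2020) find a nearly linear dependence on $M$ under local privacy. These results anticipate our middle regime. Our lower bounds use an inequality of the kind employed by Barnes, Han and Özgür (2020), see also Acharya, Canonne and Tyagi (2020). Kipnis and Duchi (2022) compare adaptive and non-adaptive one-bit quantization in location models, where the difference lies in the efficiency constant. Rates in powers of $\ln k$ are familiar from the quantization of Gaussian processes (Luschgy and Pagès, 2004). Bansal, Sharma Poudel and Scott (2026) study summaries of the whole sample, for which $\frac d2\ln n+O(1)$ nats suffice in regular models. Here, in contrast, each observation is quantized separately.

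To our knowledge, neither of the two minimax rates has been determined before. The first regime of Theorem 3 rests on a further obstruction: an event that is informative because it is rare under one parameter value may be far more frequent under others.

Section 2 fixes the notation and recalls some facts about the JSD and testing. Section 3 states the theorem on accuracy. Its upper bounds are proved in Sections 4 and 5, and its lower bounds in Section 6. Section 7 treats smooth models, and Section 8 discusses the scope of the results.

## 2. Simulator Models, Quantizers and the Jensen–Shannon Divergence

This section collects the definitions and two standard lemmas that convert separation of distributions into an estimator.

### 2.1 Models and Quantizers

Let $\Theta=[0,1]^d$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. A *model* is a family $\mathbb M=\{P_\theta:\theta\in\Theta\}$ on a measurable space $\mathcal X$. It has densities $\psi_\theta^2$, with $\psi_\theta\ge0$, with respect to a $\sigma$-finite measure $\mu$. The norm of $L^2(\mu)$ is $\|\cdot\|$.

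A *quantizer with $k$ categories* is a Markov kernel $K$ from $\mathcal X$ to a set of at most $k$ elements. It turns $P$ into the categorical distribution $KP(a)=\int K(a\mid x)\,dP(x)$. A non-random quantizer $q$ is called a *partition*.

Positive constants $c$ and $C$ may change from line to line. They depend only on $d$ and on the quantities $L,\alpha,\gamma,s$ introduced below. We shall twice use the count

$$\#\Big\{z\in\mathbb Z^B:\sum_i|z_i|\le A\Big\}\le 2^A\sum_{z\in\mathbb Z^B}2^{-\sum_i|z_i|}=2^A3^B. \tag{1}$$

### 2.2 The JSD and the Hellinger Distance

With $\bar P=(P+Q)/2$, the symmetric JSD is $D_{\rm JS}(P,Q)=\frac12D_{\rm KL}(P,\bar P)+\frac12D_{\rm KL}(Q,\bar P)$. For finite measures with densities $p$ and $q$, put $h(P,Q)=\|\sqrt p-\sqrt q\|$. This is a metric, and no Markov kernel increases it. The inequalities of Topsøe (2000) give

$$\tfrac14h^2\le D_{\rm JS}\le h^2,\qquad h^2\le\int\frac{(p-q)^2}{p+q}\,d\mu. \tag{2}$$

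By the Cauchy–Schwarz inequality, every bounded function $\phi$ satisfies

$$(E_P\phi-E_Q\phi)^2\le2h^2(P,Q)\,(E_P\phi^2+E_Q\phi^2). \tag{3}$$

To *mix* quantizers $K_b$ with weights $w_b$, we draw a label $b$ with probability $w_b$, independently for each observation, and report it together with the output of $K_b$. The numbers of categories add, and the mixture $K$ satisfies $h^2(KP,KQ)=\sum_bw_bh^2(K_bP,K_bQ)$.

### 2.3 From Tests to Confidence Balls

The first lemma is the test between two Hellinger balls, see Birgé (1984).

**Lemma 1.** *Let $P,Q$ be categorical distributions with $h(P,Q)\ge\delta$. There is a rule that selects $P$ or $Q$ from $N$ i.i.d. observations and has the following property. If the sampling distribution is within distance $\delta/4$ of one of them, the other is selected with probability at most $\exp(-N\delta^2/8)$.*

The second is a form of the tournament argument of Le Cam and Birgé.

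**Lemma 2.** *Let $S\subset\Theta$ be finite. Suppose that a test is performed between every two points of $S$ at distance at least $\varepsilon$. Let $\hat\theta$ be a point that wins all its tests, or an arbitrary point if there is none. If some $t\in S$ with $|t-\theta|\le\varepsilon$ wins all its tests, then $|\hat\theta-\theta|\le2\varepsilon$.*

**Proof.** Two points that win all their tests were not tested against each other. Hence $|\hat\theta-t|<\varepsilon$. ∎

## 3. The Accuracy of Inference from Quantized Data

Here we define the model class and state the first main result. For $L\ge1$, let $\mathcal C(L)$ consist of all models, on all sample spaces, such that

$$L^{-1}|\theta-\theta'|\le D_{\rm JS}(P_\theta,P_{\theta'})^{1/2}\le L|\theta-\theta'|,\qquad\theta,\theta'\in\Theta.$$

These are quantitative versions of the identifiability and continuity assumptions of Corander et al. (2022). By Equation (2),

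$$L^{-1}|\theta-\theta'|\le h(P_\theta,P_{\theta'})\le2L|\theta-\theta'|. \tag{4}$$

Throughout, $\beta=1/(64L^2)$.

Fix $\alpha\in(0,1/2)$. Let $R(n,k;\mathbb M)$ be the infimum of those $\varepsilon$ for which there are a quantizer $K$ with $k$ categories and an estimator $\hat\theta$, based on $n$ i.i.d. draws from $KP_\theta$, with

$$\sup_{\theta\in\Theta}\Pr\nolimits_\theta\big(|\hat\theta-\theta|>\varepsilon\big)\le\alpha.$$

Both $K$ and $\hat\theta$ may depend on $\mathbb M$ and $n$. Put $R(n,k)=\sup_{\mathbb M\in\mathcal C(L)}R(n,k;\mathbb M)$, and

$$\rho_0=\max\left\{(n\ln k)^{-1/(d+2)},\,n^{-1/2}\right\},\qquad\rho=\max\left\{(nk^{2/d})^{-1/(d+4)},\,\rho_0\right\}.$$

The first term of $\rho$ is at most $C(n\ln k)^{-1/(d+2)}$ as soon as $k^{2(d+2)/d}\ge cn^2(\ln k)^{d+4}$. Therefore

$$\rho\le C\rho_0\qquad\text{if }k\ge n^\gamma\text{ and }\gamma>d/(d+2). \tag{5}$$

**Theorem 3.** *There is $L_0(d)$ such that the following holds for $L\ge L_0(d)$, $n\ge3$ and $k\ge2$.*

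*(i) $R(n,k)\le Cn^{C/k}(\ln n)^C\rho$.*

*(ii) A single model $\mathbb M^*\in\mathcal C(L)$, which depends on neither $n$ nor $k$, satisfies $R(n,k;\mathbb M^*)\ge c(\ln n)^{-C}\rho$.*

*(iii) If $\gamma>d/(d+2)$ and $k\ge n^\gamma$, then $c\rho\le R(n,k)\le C\rho$.*

In particular, $R(n,k_n)=O(n^{-1/2})$ if and only if $\liminf n^{-d/2}\ln k_n>0$.

**Example 1.** Let $d=1$. With $k=n^\gamma$ categories and $0<\gamma\le1/3$, the minimax length of a confidence interval is $n^{-(1+2\gamma)/5+o(1)}$. For every $\gamma>1/3$ it has order $(n\ln n)^{-1/3}$. Length of order $n^{-1/2}$ is reached only when $\ln k$ has order $\sqrt n$.

Randomized quantizers are only a convenience. Suppose that the $P_\theta$ have no atoms. By Dvoretzky, Wald and Wolfowitz (1951), a partition can reproduce the category probabilities of $K$ at any finite set of parameter values. By Equation (4), it then approximates them uniformly on $\Theta$ as closely as we wish. Conversely, appending an independent uniform variable removes the atoms of a model without changing $R$. So Theorem 3 also holds for atomless models and partitions.

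## 4. Approximately Sufficient Partitions

In this section we construct a partition that preserves distances within one box of parameter values, at a bounded number of bits per grid point. Mixing such partitions gives the upper bound in Theorem 3(iii).

### 4.1 A Partition for One Box

We code the function $\theta\mapsto\psi_\theta(x)$ by its increments, as in Kolmogorov and Tikhomirov (1959). This function need not be regular for any individual $x$, so the unit of rounding is allowed to depend on $x$. The unit does not have to be recorded, because a factor free of $\theta$ carries no information.

**Lemma 4.** *Let $\mathbb M\in\mathcal C(L)$, $0<r\le1$ and $m\in\{1,2,\dots\}$. Let $Q\subset\Theta$ be a box with sides at most $4mr$. There is a partition $q$ with at most $C\ln(2/r)\exp(Cm^d)$ categories such that*

$$h(qP_\theta,qP_{\theta'})\ge\frac r{2L}\qquad\text{for all }\theta,\theta'\in Q\text{ with }|\theta-\theta'|\ge r.$$

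**Proof.** Take a grid in $Q$ with mesh at most $\beta r$. List its points as $t_0,\dots,t_B$, with $1\le B\le Cm^d$, so that consecutive points are neighbours. Write $\psi_i=\psi_{t_i}$ and $\eta=2L\beta r=r/(32L)$, and define

$$U_0^2=\eta^2\psi_0^2+\frac1B\sum_{i=1}^B(\psi_i-\psi_{i-1})^2.$$

Equation (4) gives $\|U_0\|^2\le2\eta^2$. Where $\psi_0\ge U_0>0$, choose $U\in[U_0,2U_0)$ so that $\psi_0/U$ is a power of two. Elsewhere put $U=U_0$. Then $\|U\|\le3\eta$.

Let $g_i=\lfloor\psi_i/U\rfloor$. Where $U=0$, all $\psi_i$ vanish and we put $g_i=0$. Define $q=(g_0,\dots,g_B)$.

The entry $g_0$ is zero or a power of two not exceeding $1/\eta$. By the Cauchy–Schwarz inequality, $\sum_i|\psi_i-\psi_{i-1}|\le BU$, and so $\sum_i|g_i-g_{i-1}|\le2B$. By Equation (1), $q$ takes at most $(2+\log_2(1/\eta))12^B$ values.

Let $\tilde P_i$ be the finite measure with density $U^2g_i^2$. Each $g_i$ is a function of $q$, so

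$$h^2(q\tilde P_i,q\tilde P_j)=\sum_a\big(g_i(a)-g_j(a)\big)^2\int_{\{q=a\}}U^2\,d\mu=h^2(\tilde P_i,\tilde P_j).$$

If $t_i$ is a grid point nearest to $\theta$, then $h(P_\theta,\tilde P_i)\le\eta+\|U\|\le4\eta$, and the same bound holds after applying $q$. The triangle inequality now yields

$$h(qP_\theta,qP_{\theta'})\ge h(P_\theta,P_{\theta'})-16\eta\ge\frac rL-\frac r{2L}.\qquad∎$$

### 4.2 The Upper Bound for Many Categories

**Proposition 5.** *If $\gamma>d/(d+2)$ and $k\ge n^\gamma$, then $R(n,k)\le C\rho_0$.*

**Proof.** Put $\varepsilon=A\rho_0$, where $A\ge1$ is a large constant. Since $R\le1$, we may assume that $n$ is large and $\varepsilon\le1$. Define $\tau>0$ by $1-2\tau=d/(\gamma(d+2))$. Let $m$ be the largest integer for which the factor $\exp(Cm^d)$ in Lemma 4 is at most $k^\tau$. Then $m\ge1$ and $m^d\ge c\ln k$.

For each $r_j=2^j\varepsilon\le1$, $j\ge0$, consider the boxes

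$$\Theta\cap\prod_{l=1}^d\big[2mr_j\,i_l,\ 2mr_j(i_l+2)\big],\qquad 0\le i_l<\lceil1/(2mr_j)\rceil.$$

There are at most $\max\{1,(mr_j)^{-d}\}$ of them. Any two points at distance at most $2r_j$ lie in a common one. Apply Lemma 4 to each box with $r=r_j$. Mix the resulting partitions so that each box of level $j$ has weight at least

$$w_j=2^{-j-1}\min\{1,(m\varepsilon)^d\}.$$

Since $\varepsilon^{-d}\le(n\ln k)^{d/(d+2)}\le k^{1-2\tau}\ln k$, the number of categories is at most

$$C\varepsilon^{-d}\ln(2/\varepsilon)\,k^\tau\le Ck^{1-\tau}(\ln k)^2\le k.$$

Let $S$ be a maximal $\beta\varepsilon$-separated subset of $\Theta$. For $t,t'\in S$ with $r_j\le|t-t'|<2r_j$, select a box of level $j$ that contains both. Apply Lemma 1, with $\delta=r_j/(2L)$, to the observations that carry the label of this box. Their number $N$ is binomial.

Suppose that $|\theta-t|\le\beta\varepsilon$. Then $h(P_\theta,P_t)\le\delta/4$, so $t$ loses to $t'$ with probability at most

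$$E\exp(-cNr_j^2)\le\exp(-cnw_jr_j^2)\le\exp(-cA^22^j).$$

For given $t$ and $j$ there are at most $C2^{jd}$ such points $t'$. For large $A$ we have $\sum_jC2^{jd}\exp(-cA^22^j)\le\alpha$, and Lemma 2 gives $R(n,k)\le2\varepsilon$. ∎

### 4.3 Revising the Partition between Batches

The slow rates of Theorem 3 are caused by fixing the quantizer in advance, as the next statement shows.

**Proposition 6.** *Let $\mathbb M\in\mathcal C(L)$. Suppose that the observations are processed in batches, and that the partition for each batch may depend on the categories recorded earlier. Then radius $Cn^{-1/2}$ is attainable at level $1-\alpha$ with at most $C\ln n$ categories per batch.*

**Proof.** Let $\varepsilon=2^{-J}$. At stage $j=J,J-1,\dots,1$, suppose that $\theta$ lies in a known box with sides at most $2^j\varepsilon$. Apply Lemma 4 with $r=2^{j-3}\varepsilon$ and $m=2$, and quantize $\lceil Aj/r^2\rceil$ new observations.

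A maximal $\beta r$-separated subset of the box has at most $C$ points. Lemmas 1 and 2 therefore locate $\theta$ within distance $2r$, except with probability $Ce^{-cAj}$. This gives a box with sides at most $2^{j-1}\varepsilon$.

For large $A$ the failure probabilities sum to at most $\alpha$. All stages together use at most $CA\varepsilon^{-2}$ observations, so we can take $\varepsilon\le Cn^{-1/2}$. ∎

## 5. Quantizers with Few Categories

When $k$ is smaller than $\varepsilon^{-d}$, there are too few categories to label all local comparisons. We then superpose many comparisons by a random projection, in the manner of Johnson and Lindenstrauss (1984). Each comparison is represented by the bounded transform of the likelihood ratio used by Baraud and Birgé (2018). Before projecting, we stratify the sample space by the overall size of these transforms, which keeps the noise small.

### 5.1 Superposing the Comparisons in One Box

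In this section $S=\{0,1/n,\dots,1\}^d$.

**Lemma 7.** *Let $\mathbb M\in\mathcal C(L)$, $1/n\le\varepsilon\le r\le1$ and $1\le m\le\lceil\ln n\rceil$. Let $Q\subset\Theta$ be a box with sides at most $2r$. There is a quantizer $K$ with at most $2m(1+\lceil\log_2(1/r)\rceil)$ categories such that*

$$h^2(KP_t,KP_{t'})\ge c\,n^{-C/m}(\ln n)^{-4}\,\varepsilon^{d+4}r^{-d-2}$$

*for all $t,t'\in S\cap Q$ with $|t-t'|\ge\varepsilon$.*

**Proof.** We may assume that there is such a pair.

*Step 1: a feature vector.* For each $\lambda=2^j\varepsilon\le2r$, $j\ge0$, take a maximal $\beta\lambda$-separated subset of $Q$. List the ordered pairs $(y,y')$ of its points with $\lambda/2\le|y-y'|\le3\lambda$. The lists contain altogether $N\le C(r/\varepsilon)^d$ pairs. With $0/0=0$, set

$$u_{yy'}=\frac{\psi_y-\psi_{y'}}{\psi_y+\psi_{y'}},\qquad F=N^{-1/2}(u_{yy'})_{(y,y')}\in\mathbb R^N.$$

Then $|u_{yy'}|\le1$, $|F|_2\le1$ and $\|u_{yy'}\psi_y\|\le h(P_y,P_{y'})$. For $\theta\in Q$ it follows that $\|u_{yy'}\psi_\theta\|\le h(P_y,P_{y'})+h(P_\theta,P_y)\le Cr$. Hence

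$$E_\theta|F|_2^2\le Cr^2,\qquad\theta\in Q. \tag{6}$$

Suppose that $\lambda\le|t-t'|<2\lambda$. There is a listed pair with $|y-t|\le\beta\lambda$ and $|y'-t'|\le\beta\lambda$. Write $u=u_{yy'}$ and $H=h(P_y,P_{y'})\ge\lambda/(2L)$. Then $\int u\,d(P_y-P_{y'})=H^2$. Moreover $e=h(P_t,P_y)\le H/16$, and

$$\Big|\int u\,d(P_t-P_y)\Big|\le\int|u|\,|\psi_t-\psi_y|\,\big(2\psi_y+|\psi_t-\psi_y|\big)\,d\mu\le2He+e^2.$$

The same bound holds for $t'$ and $y'$. Thus $\int u\,d(P_t-P_{t'})\ge H^2/2$, and

$$|E_tF-E_{t'}F|_2\ge c\varepsilon^2N^{-1/2}. \tag{7}$$

*Step 2: strata.* Let $\mathcal X_0=\{|F|_2\le r\}$ and $\mathcal X_l=\{2^{l-1}r<|F|_2\le2^lr\}$ for $1\le l\le\lceil\log_2(1/r)\rceil$. By Equation (6), $P_\theta(\mathcal X_l)\le C4^{-l}$ for $\theta\in Q$. By Equation (7), we can assign to each pair $t,t'$ a stratum $l$ such that

$$w=\int_{\mathcal X_l}F\,d(P_t-P_{t'})\qquad\text{satisfies}\qquad|w|_2\ge\frac{c\varepsilon^2}{\sqrt N\ln n}.$$

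*Step 3: projection.* Let $G_1,\dots,G_m$ be independent standard normal vectors in $\mathbb R^N$, and put $\tau=(4|S|^2)^{-1/m}$. For each pair,

$$\Pr\Big(\max_\nu|\langle G_\nu,w\rangle|\le\tau|w|_2\Big)\le\tau^m.$$

With probability at least $3/4$, this event occurs for no pair.

For $x\in\mathcal X_l$ define $Z_\nu(x)=\langle G_\nu,F(x)\rangle/(2^lr)$, and let $\bar Z_\nu(x)$ be its nearest point in $[-T,T]$. For fixed $x$, the variable $Z_\nu(x)$ is centred normal with variance at most one. Markov's inequality therefore gives, with probability at least $3/4$,

$$\sum_\nu\sum_{t\in S}\int|Z_\nu-\bar Z_\nu|\,dP_t\le4m|S|e^{-T^2/2}.$$

Fix vectors $G_\nu$ with both properties. All the numbers $\tau|w|_2/(2^lr)$ are at least $cn^{-C}$. So we can choose $T^2=C\ln n$ such that, for each pair and its stratum $l$, some $\nu$ satisfies

$$\Big|\int_{\mathcal X_l}\bar Z_\nu\,d(P_t-P_{t'})\Big|\ge\frac{\tau|w|_2}{2^{l+1}r}.$$

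*Step 4: the quantizer.* Given $x\in\mathcal X_l$, draw $\nu$ uniformly from $\{1,\dots,m\}$. Then draw a sign $\xi$ with mean $\bar Z_\nu(x)/T$, and report $(l,\nu,\xi)$.

For a given pair, let $\phi$ equal $\xi$ on the two categories with the indices $(l,\nu)$ found above, and zero elsewhere. Then

$$|E_t\phi-E_{t'}\phi|\ge\frac{\tau|w|_2}{2^{l+1}rmT},\qquad E_t\phi^2+E_{t'}\phi^2\le\frac{C4^{-l}}m.$$

Equation (3) gives $h^2(KP_t,KP_{t'})\ge c\tau^2|w|_2^2/(r^2mT^2)$. Inserting the bounds on $\tau,w,N,m$ and $T$ completes the proof. ∎

### 5.2 Proof of Theorem 3(i)

For $k\ge n$ the assertion follows from Proposition 5. Let $k<n$, and put

$$\varepsilon=A\max\left\{(nk^{2/d})^{-1/(d+4)},\,n^{-1/(d+2)}\right\},\qquad A=C_1n^{C_1/k}(\ln n)^{C_1}.$$

Then $\varepsilon\le A\rho\ln n$, and we may assume that $\varepsilon\le1$. Take $m=\min\{\lfloor k/2\rfloor,\lceil\ln n\rceil\}$. Let $r$ be the smallest number in $\{1,1/2,1/4,\dots\}$ with

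$$r\ge\max\left\{\varepsilon,\ \big(C_2(\ln n)^2/k\big)^{1/d}\right\},$$

and let $r=1$ if there is none.

For each level $r'\in\{r,2r,\dots,1\}$, take at most $(r')^{-d}$ boxes with sides at most $2r'$, such that any two points at distance at most $r'$ lie in a common box. At level $r$, apply Lemma 7 with the pair $(\varepsilon,r)$. At a level $r'>r$, apply it with the pair $(r'/2,r')$. Mix the quantizers by drawing first a level and then a box uniformly.

If $r=1$, there are at most $2m\le k$ categories. Otherwise there are at most $Cr^{-d}(\ln n)^2$, which is at most $k$ for large $C_2$.

Every pair in $S$ at distance at least $\varepsilon$ is served by some box. Since $(r')^{d+2}\ge\varepsilon^{d+4}r^{-2}$, the mixture satisfies, for all these pairs,

$$h^2(KP_t,KP_{t'})\ge c\,n^{-C/k}(\ln n)^{-5}\varepsilon^{d+4}r^{-2}.$$

By the choice of $r$,

$$n\varepsilon^{d+4}r^{-2}\ge c\min\left\{n\varepsilon^{d+2},\ n\varepsilon^{d+4}k^{2/d}(\ln n)^{-4}\right\}\ge cA(\ln n)^{-4}.$$

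Given any constant $C_3$, a large $C_1$ thus ensures $h^2(KP_t,KP_{t'})\ge\delta^2:=C_3(\ln n)/n$.

Choose $C_3$ so that $2L/n\le\delta/4$ and $|S|n^{-C_3/8}\le\alpha$. By Lemma 1, a point of $S$ nearest to $\theta$ then wins all its tests with probability at least $1-\alpha$. Lemma 2 gives $R(n,k)\le2\varepsilon$. ∎

## 6. Least Favourable Simulators

We now prove the lower bounds. The simulator stores the fine position of $\theta$ in one of many random signs, and a quantizer can report on only about $\ln k$ of them. A second family of bits forces a quantizer with few categories to pool the informative outcomes with more probable, uninformative ones.

### 6.1 What One Category Can Reveal

The next inequality is a form of Chang's lemma, see Impagliazzo, Moore and Russell (2014).

**Lemma 8.** *Let the random vector $Z$ satisfy $Ee^{\langle z,Z\rangle}\le e^{|z|_2^2/2}$ for all $z$. Let $W\in[0,1]$ be a random variable with mean $w>0$. Then $m=E[WZ]/w$ satisfies $|m|_2^2\le2\ln(1/w)$.*

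**Proof.** Jensen's inequality for the weight $W/w$ gives $e^{|m|_2^2}\le E[We^{\langle m,Z\rangle}]/w\le e^{|m|_2^2/2}/w$. ∎

Apply this to each category $a$ of a quantizer, with $W=K(a\mid\cdot)$. The entropy of $k$ probabilities is at most $\ln k$, so

$$\sum_aw_a|m_a|_2^2\le2\ln k. \tag{8}$$

### 6.2 The Construction

A *patch of type $(u,v)$*, for integers $0\le u\le v-2$, is a cube in $\Theta$ of some side $\lambda$ together with two subdivisions. The first consists of $2^{ud}$ *large cubes* of side $r=\lambda2^{-u}$, and the second of $2^{vd}$ *small cubes* of side $\varepsilon=\lambda2^{-v}$.

Take finitely or countably many patches with disjoint interiors. Denote all their large cubes by $Q_j$ and all their small cubes by $Q_i'$. Let $t_i$ be the centre of $Q_i'$, and define $j(i)$ by $Q_i'\subset Q_{j(i)}$. Using the values of $r$ and $\varepsilon$ of the patch concerned, set

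$$g_j(\theta)=\min\{\operatorname{dist}(\theta,\mathbb R^d\setminus Q_j),\,r/4\},\qquad b_i(\theta)=\min\{\operatorname{dist}(\theta,\mathbb R^d\setminus Q_i'),\,\varepsilon/4\}.$$

Let $f_i(\theta)$ be the point of $[-b_i(\theta),b_i(\theta)]$ nearest to the first coordinate of $\theta-t_i$. Each of these functions is 1-Lipschitz and vanishes outside the interior of its cube.

Let $\Omega$ be the probability space of independent fair bits $x_j\in\{0,1\}$ and fair signs $y_i\in\{-1,1\}$. With $e_1$ the first unit vector, define

$$\varphi_\theta(x,y)=\sum_j(1-x_j)g_j(\theta)+\sum_ix_{j(i)}\big(b_i(\theta)+y_if_i(\theta)\big),$$

$$f=\sum_if_i,\qquad\Phi(\theta)=\theta-f(\theta)e_1.$$

Note that $0\le\varphi_\theta\le1/4$.

The sample space is $\Omega$ together with $d+1$ further points $0,1,\dots,d$, each of $\mu$-measure one. With $\sigma=1/(7\sqrt d)$, put $\psi_\theta=\sigma\varphi_\theta$ on $\Omega$ and $\psi_\theta(l)=\sigma(1+\Phi_l(\theta))$ for $l=1,\dots,d$. This part of $\psi_\theta$ has norm at most $1/2$. Choose $\psi_\theta(0)>0$ so that $\|\psi_\theta\|=1$.

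**Lemma 9.** *Every model of this form belongs to $\mathcal C(L_0)$, where $L_0$ depends only on $d$.*

**Proof.** Two parameter values involve at most two large and two small cubes. Hence $|\varphi_\theta-\varphi_{\theta'}|\le6|\theta-\theta'|$, and $\Phi$ is 3-Lipschitz. The function $z\mapsto\sqrt{1-z^2}$ is 1-Lipschitz on $[0,1/2]$, so $h(P_\theta,P_{\theta'})\le C|\theta-\theta'|$.

The variables $x_{j(i)}y_i$ have squared norm $1/2$. They are orthogonal to each other and to all functions of $x$. Therefore

$$\|\varphi_\theta-\varphi_{\theta'}\|^2\ge\tfrac12\sum_i\big(f_i(\theta)-f_i(\theta')\big)^2\ge\tfrac14\big(f(\theta)-f(\theta')\big)^2.$$

It follows that $|\theta-\theta'|\le|\Phi(\theta)-\Phi(\theta')|+|f(\theta)-f(\theta')|\le3h(P_\theta,P_{\theta'})/\sigma$. Now use Equation (2). ∎

**Lemma 10.** *Suppose that the model contains a patch of type $(u,v)$ and side $\lambda$. For every quantizer $K$ with $k$ categories, there are points $\theta^+,\theta^-$ at distance $\lambda2^{-v-1}$ with*

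$$h^2(KP_{\theta^+},KP_{\theta^-})\le C2^{-v(d+2)}\ln k. \tag{9}$$

*If $2^{ud}\ge16k\ln(nk)$, there are also such points with*

$$h^2(KP_{\theta^+},KP_{\theta^-})\le C2^{2u-v(d+4)}\ln k+\frac{2^{-2v}}n. \tag{10}$$

**Proof.** All indices below refer to this patch. Call a small cube *central* if it lies in the cube of side $r/2$ concentric with its large cube. In each large cube, a fraction $2^{-d}$ of the small cubes is central.

For central $i$, put $\theta_i^\pm=t_i\pm(\varepsilon/4)e_1$ and $j=j(i)$. At these two points $g_j=r/4$, $b_i=\varepsilon/4$, $f_i=\pm\varepsilon/4$ and $\Phi=t_i$. The corresponding distributions $P_i^\pm$ have on $\Omega$ the densities

$$\sigma^2\Big[(1-x_j)\frac{r^2}{16}+x_j\frac{\varepsilon^2}8(1\pm y_i)\Big].$$

They give equal mass to $\Omega$, and so they agree outside $\Omega$.

Let $w_a=EK(a\mid x,y)$, the expectation being over $\Omega$. Categories with $w_a=0$ can be ignored. For the others define

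$$m_{ai}=\frac{E[K(a\mid x,y)\,x_{j(i)}y_i]}{w_a},\qquad\pi_{aj}=\frac{E[K(a\mid x,y)(1-x_j)]}{w_a}.$$

Since $r\ge4\varepsilon$,

$$KP_i^+(a)-KP_i^-(a)=\frac{\sigma^2\varepsilon^2}4w_am_{ai},\qquad KP_i^+(a)+KP_i^-(a)\ge\sigma^2w_a\max\Big\{\frac{\varepsilon^2}4,\frac{r^2\pi_{aj}}8\Big\}.$$

By Equation (2),

$$h^2(KP_i^+,KP_i^-)\le\sum_aw_am_{ai}^2\min\Big\{\varepsilon^2,\frac{\varepsilon^4}{r^2\pi_{aj}}\Big\}. \tag{11}$$

Conditioning on $x$ shows that the vector $(x_{j(i)}y_i)_i$ satisfies the hypothesis of Lemma 8. So $\sum_i\sum_aw_am_{ai}^2\le2\ln k$ by Equation (8). Averaging Equation (11) over the $2^{(v-1)d}$ central cubes proves Equation (9).

For Equation (10), call $a$ *heavy* if $w_a\ge1/(nk)$. Since $|m_{ai}|\le1$, the other categories contribute at most $\varepsilon^2/n$ to Equation (11).

Apply Lemma 8 to the vector $(2x_j-1)_j$. For each heavy $a$, at most $8\ln(nk)$ indices $j$ have $\pi_{aj}<1/4$. Hence at least half of the large cubes satisfy $\pi_{aj}\ge1/4$ for all heavy $a$. For central $i$ in these large cubes,

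$$h^2(KP_i^+,KP_i^-)\le\frac{4\varepsilon^4}{r^2}\sum_aw_am_{ai}^2+\frac{\varepsilon^2}n.$$

There are at least $2^{(v-1)d-1}$ such $i$. Averaging over them and using $\lambda\le1$ proves Equation (10). ∎

### 6.3 Proof of Theorem 3(ii) and (iii)

Put $c_\alpha=(1-2\alpha)^2/2$. Suppose that $nh^2(KP_\theta,KP_{\theta'})\le c_\alpha$. Then the two sample distributions differ by less than $1-2\alpha$ on every event. No radius below $|\theta-\theta'|/2$ is therefore attainable with $K$. By Equation (4), this gives

$$R(n,k;\mathbb M)\ge cn^{-1/2}\qquad\text{for every }\mathbb M\in\mathcal C(L). \tag{12}$$

Let $c_1\le1/4$ be a small constant, and let $v$ be the least integer with $2^{-v}\le c_1(n\ln k)^{-1/(d+2)}$. If $\mathbb M$ contains a patch of type $(0,v)$ and side $\lambda$, Equation (9) gives

$$R(n,k;\mathbb M)\ge c\lambda(n\ln k)^{-1/(d+2)}. \tag{13}$$

Taking one patch with $\lambda=1$, we obtain $R(n,k)\ge c\rho_0$ for all $n$ and $k$. Together with Equation (5) and Proposition 5, this proves (iii).

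Let $\mathbb M^*$ contain one patch of every type $(u,v)$, with side $v^{-3}$. These patches fit along the diagonal of $\Theta$, because $\sum_{v\ge2}(v-1)v^{-3}<1$. If $(n\ln k)^{-1/(d+2)}\ge n^{-1/2}$, the integer $v$ above is at most $C\ln n$. Equations (12) and (13) thus give

$$R(n,k;\mathbb M^*)\ge c(\ln n)^{-3}\rho_0. \tag{14}$$

By Equation (5), this proves (ii) for $k\ge n$.

For $k<n$, let $u$ be the least integer with $2^{ud}\ge16k\ln(nk)$, and put

$$\zeta=(n4^u\ln k)^{-1/(d+4)}\ge c(\ln n)^{-C}(nk^{2/d})^{-1/(d+4)}.$$

Let $v$ be the least integer with $2^{-v}\le c_1\zeta$. Again $v\le C\ln n$.

If $v\ge u+2$, the bound in Equation (10) is at most $c_\alpha/n$ for small $c_1$, so $R(n,k;\mathbb M^*)\ge c(\ln n)^{-3}\zeta$. If $v\le u+1$, then $2^{-u}\le\zeta$. This means $2^u\ge(n\ln k)^{1/(d+2)}$, whence $\zeta\le\rho_0$, and Equation (14) gives the same conclusion. Combining it with Equation (14) proves (ii). ∎

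## 7. The Loss of JSD for Smooth Simulators

The model $\mathbb M^*$ has structure at arbitrarily fine scales. For smooth models a fixed partition can retain most of the divergence, and the question becomes how fast the lost fraction vanishes.

### 7.1 The Exact Order of the Loss

Let $s>1$ and $p=\lceil s\rceil-1$. The class $\mathcal C(s,L)$ consists of the models in $\mathcal C(L)$ with two further properties.

- The map $\theta\mapsto\psi_\theta\in L^2(\mu)$ is $p$ times continuously differentiable. Its partial derivatives up to order $p$ have norm at most $L$, and those of order $p$ are Hölder with exponent $s-p$ and constant $L$.
- There is a score $\ell_\theta$ with $\nabla\psi_\theta=\frac12\ell_\theta\psi_\theta$ and $E_\theta|\ell_\theta|_2^{2s}\le L$.

Likelihood ratios need not be bounded, and supports may depend on $\theta$. Define

$$\Lambda(k)=\sup_{\mathbb M\in\mathcal C(s,L)}\ \inf_K\ \sup_{\theta\ne\theta'}\left(1-\frac{D_{\rm JS}(KP_\theta,KP_{\theta'})}{D_{\rm JS}(P_\theta,P_{\theta'})}\right),$$

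where $K$ has $k$ categories. Let $I(\theta)$ and $I_K(\theta)$ be the Fisher information matrices before and after quantization. Define $\Lambda_{\rm F}(k)$ in the same way, using the supremum of $1-z^\top I_K(\theta)z/z^\top I(\theta)z$ over interior $\theta$ and $z\ne0$.

**Theorem 11.** *There is $L_0(d,s)$ such that, for $L\ge L_0(d,s)$ and $k\ge2$,*

$$c(\ln k)^{-2(s-1)/d}\le\Lambda_{\rm F}(k)\le\Lambda(k)\le C(\ln k)^{-2(s-1)/d}.$$

*The upper bound is attained by partitions.*

Under the usual regularity conditions on the quantized family, the minimum JSD estimator has asymptotic covariance $I_K^{-1}$ (Morales, Pardo and Vajda, 1995). The theorem then describes its efficiency relative to the raw data. In the worst case, efficiency $1-\epsilon$ at all parameter values takes $\ln k$ of order $\epsilon^{-d/(2(s-1))}$ as $\epsilon\to0$.

The proof uses three lemmas, of which the last two are proved in the appendices. We write $\psi=\psi_\theta$, $\psi'=\psi_{\theta'}$ and $\delta=|\theta-\theta'|$.

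**Lemma 12.** *Let $q$ be a partition, and let $t$ be a function of $q$ with values in $[1/T,T]$. Let $D(x)$ be the Euclidean distance from $z(x)=(\psi(x),\psi'(x))$ to the line through the origin with slope $t(x)$. Then*

$$D_{\rm JS}(P_\theta,P_{\theta'})-D_{\rm JS}(qP_\theta,qP_{\theta'})\le\big(2+\ln(1+T^2)\big)\|D\|^2.$$

**Proof.** The JSD is the mutual information between an observation and a fair coin that selects its distribution. The left side is thus the mean KL divergence from the coin's posterior given $x$ to its posterior given $q(x)$. It can only increase if the latter is replaced by $(1,t^2)/(1+t^2)$.

We use the inequality $D_{\rm KL}(P,Q)\le(2+\ln\sup dP/dQ)\,h^2(P,Q)$ of Birgé and Massart (1998, Lemma 5). Here the supremum is at most $1+T^2$. The square roots of the two distributions are the unit vectors along $z$ and $(1,t)$. Their angle $\omega$ is at most $\pi/2$, so their squared distance is at most $2\sin^2\omega$. Finally, $x$ has density $|z|_2^2/2$, and $|z|_2\sin\omega=D$. ∎

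**Lemma 13.** *Let $\mathbb M\in\mathcal C(s,L)$, and let $1/\eta$ be a positive integer. There are a partition $q$ with at most $\exp(C\eta^{-d})$ categories and a nonnegative $U\in L^2(\mu)$ such that the linear space $\mathcal V=\{Ua:a\text{ is a function of }q\}$ satisfies, for all $\theta,\theta'$,*

$$\operatorname{dist}(\psi,\mathcal V)\le C\eta^s,\qquad\operatorname{dist}(\psi'-\psi,\mathcal V)\le C\delta\eta^{s-1}.$$

**Lemma 14.** *If $\mathbb M\in\mathcal C(s,L)$ and $0<\tau\le1$, then $\|(|\psi'-\psi|-\tau\psi)_+\|\le C\tau^{1-s}\delta^s$.*

### 7.2 Proof of the Upper Bounds

Take $q$ and $U$ from Lemma 13. We show that the loss of JSD is at most $C\delta^2\eta^{2s-2}$.

*Case $\delta\le\eta$.* Put $\Delta=\psi'-\psi$ and $\tau=\delta/(2\eta)$. Choose functions $a,b$ of $q$ with $\|\psi-Ua\|\le C\eta^s$ and $\|\Delta-Ub\|\le C\delta\eta^{s-1}$. Since $\psi\ge0$, we may assume that $a\ge0$.

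Let $[y]_w$ be the point of $[-w,w]$ nearest to $y$. This is 1-Lipschitz in each of $y$ and $w$. Set $v=[b]_{\tau a}/a$, with $v=0$ where $a=0$. Then $|v|\le\tau$ and $Uav=[Ub]_{\tau Ua}$. Comparing with $[\Delta]_{\tau\psi}$ gives

$$|\Delta-v\psi|\le(|\Delta|-\tau\psi)_++|\Delta-Ub|+2\tau|\psi-Ua|.$$

By Lemma 14, the right side has norm at most $C\delta\eta^{s-1}$. Apply Lemma 12 with $t=1+v$ and $T=2$, noting that $D\le|\Delta-v\psi|$.

*Case $\delta>\eta$.* Choose functions $a,a'$ of $q$ such that $\tilde z=U(a,a')$ is within $C\eta^s$ of $z$ in $L^2$. Put $T=4(\delta/\eta)^s$, and let $\Pi$ be the projection onto the convex cone

$$\Gamma=\{(y,y'):0\le y/T\le y'\le Ty\}.$$

Let $t$ be the slope of $\Pi(a,a')$, with $t=1$ if this vector is zero. Since $\Pi$ is positively homogeneous and 1-Lipschitz,

$$D\le|z-\Pi\tilde z|_2\le\operatorname{dist}(z,\Gamma)+|z-\tilde z|_2.$$

Where $\psi'>T\psi$, we have

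$$\operatorname{dist}(z,\Gamma)\le\frac{\psi'}T\le\frac2T\big(|\psi'-\psi|-\psi\big)_+,$$

and a symmetric bound holds where $\psi>T\psi'$. Lemma 14 with $\tau=1$ gives $\|D\|\le C\delta^s/T+C\eta^s\le C\eta^s$. By Lemma 12, the loss is at most $C\eta^{2s}\ln(e\delta/\eta)\le C\delta^2\eta^{2s-2}$.

Now divide by $D_{\rm JS}(P_\theta,P_{\theta'})\ge\delta^2/L^2$, and take $1/\eta$ to be the largest integer with $\exp(C\eta^{-d})\le k$. If there is no such positive integer, then $k$ is bounded and $\Lambda(k)\le1$ suffices. This proves the last inequality of the theorem.

The model is differentiable in quadratic mean, and so is its image under $K$. Hence, as $\epsilon\to0$,

$$\frac{8}{\epsilon^2}D_{\rm JS}(P_\theta,P_{\theta+\epsilon z})\to z^\top I(\theta)z,\qquad\frac{8}{\epsilon^2}D_{\rm JS}(KP_\theta,KP_{\theta+\epsilon z})\to z^\top I_K(\theta)z.$$

This gives $\Lambda_{\rm F}(k)\le\Lambda(k)$. ∎

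### 7.3 Proof of the Lower Bound

Let $1/\eta$ be the least positive integer with $M=\eta^{-d}\ge4\ln k$. Divide $\Theta$ into $M$ cubes of side $\eta$, with centres $t_i$. Fix a smooth function $\chi$ with compact support in $(-1/2,1/2)^d$, such that $|\chi|\le1/2$, $\chi(0)=0$ and $\chi_1:=\partial_1\chi(0)\ne0$.

The observation is a pair of independent vectors $w\in\{0,1\}^d$ and $y\in\{-1,1\}^M$. The entries $w_l$ are independent Bernoulli variables with means $(1+\theta_l)/3$. With respect to the uniform distribution, $y$ has density

$$1+\eta^s\sum_iy_i\,\chi\big((\theta-t_i)/\eta\big).$$

For each $(w,y)$, the joint density is bounded away from zero and has bounded Hölder norm of order $s$ in $\theta$, uniformly in $\eta$. The vector $w$ alone gives the lower bound on the JSD. So the model belongs to $\mathcal C(s,L_0)$ for some $L_0(d,s)$.

At $\theta=t_i$ the vector $y$ is uniform. The first coordinate $\ell$ of the score is then $\chi_1\eta^{s-1}y_i$ plus a function of $w$. If $Y$ denotes the reported category,

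$$I_{11}(t_i)-I_{K,11}(t_i)=E\operatorname{Var}(\ell\mid Y)\ge E\operatorname{Var}(\ell\mid Y,w)=\chi_1^2\eta^{2s-2}\,E\operatorname{Var}(y_i\mid Y,w).$$

The event $w=0$ has probability at least $3^{-d}$. Apply Equation (8) to the kernel $y\mapsto K(\cdot\mid0,y)$. It shows that some $i$ satisfies

$$E\big[\operatorname{Var}(y_i\mid Y,w)\,\big|\,w=0\big]\ge1-\frac{2\ln k}M\ge\frac12.$$

Since $I_{11}\le C$, the relative loss at $t_i$ is at least $c\eta^{2s-2}\ge c(\ln k)^{-2(s-1)/d}$. ∎

## 8. Discussion and Conclusions

In the worst case, the cost of a fixed quantization is governed by the dimension of the parameter and the smoothness of the model in that parameter. Over $\mathcal C(L)$, a parametric problem acquires a rate of nonparametric type, and no polynomially large alphabet restores the root-$n$ rate. Over $\mathcal C(s,L)$, a fixed alphabet retains any prescribed fraction less than one of the JSD, but the loss decreases only as a power of $\ln k$. The lower bounds hold for every estimator, however many simulations are used to select the categories. Together with Proposition 6, they suggest revising the categories as the parameter is localized.

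The results have several limits. They are worst-case statements, and a simulator with low-dimensional output can behave much better. The upper bounds show that good quantizers exist, but their construction uses the densities, and the number of simulations needed to find them is not studied. The estimators in Sections 4 and 5 are built from pairwise tests. We do not claim that minimizing the empirical JSD attains the same rates when $k$ grows.

Two gaps remain in Theorem 3. For $k\le n^{d/(d+2)}$ the bounds differ by logarithmic factors and by $n^{C/k}$. For bounded $k$ the exact exponent is open. Some additional loss is unavoidable there, since for $k\le d$ the Borsuk–Ulam theorem shows that no quantized model is identifiable.

## Appendix A. Proof of Lemma 13

List the grid of mesh $\eta$ in $\Theta$ as $t_0,\dots,t_B$, with consecutive points neighbours and $B\le C\eta^{-d}$. Let $J_\theta=(\eta^{|\kappa|}\partial^\kappa\psi_\theta)_\kappa$, where $\kappa$ runs over the multi-indices of order $|\kappa|\le p$. By Taylor's formula in $L^2(\mu)$, for $|\theta-t|\le\eta$ there is a matrix $T_{\theta,t}$, free of $x$ and with entries bounded by one, such that

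$$\big\|\,|J_\theta-T_{\theta,t}J_t|_2\,\big\|\le C\eta^s. \tag{A.1}$$

Put $T_i=T_{t_i,t_{i-1}}$ and $r_i=J_{t_i}-T_iJ_{t_{i-1}}$, and define

$$U^2=\eta^{2s}|J_{t_0}|_2^2+\frac1B\sum_{i=1}^B|r_i|_2^2.$$

Then $\|U\|\le C\eta^s$. Let $g_i=\lfloor J_{t_i}/U\rfloor$ coordinatewise. Where $U=0$, all $J_{t_i}$ vanish and we put $g_i=0$. Define $q=(g_0,\dots,g_B)$.

The entries of $g_0$ are bounded by $\eta^{-s}+1$. The rest of $q$ is determined by the integer vectors $g_i-\lfloor T_ig_{i-1}\rfloor$. Their $\ell_1$ norms are at most $C(1+|r_i|_2/U)$, so they sum to at most $CB$. By Equation (1), $q$ takes at most $C\eta^{-C}e^{CB}\le\exp(C\eta^{-d})$ values.

Let $t_i$ be a grid point nearest to $\theta$. By Equation (A.1), $J_\theta$ is within $C\eta^s$ of $UT_{\theta,t_i}g_i$, whose coordinates lie in $\mathcal V$. Thus $\psi_\theta$ is within $C\eta^s$ of $\mathcal V$, and its first partial derivatives are within $C\eta^{s-1}$ of $\mathcal V$. Since $\mathcal V$ is a finite-dimensional linear space, integration along the segment from $\theta$ to $\theta'$ gives the bound for $\psi'-\psi$. ∎

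## Appendix B. Proof of Lemma 14

Write $\psi_u=\psi_{\theta+u(\theta'-\theta)}$ for $0\le u\le1$. This path is continuously differentiable in $L^2(\mu)$, so it has a version that is absolutely continuous in $u$ for almost every $x$. Put

$$e_u=\big(|\partial_u\psi_u|-\tau\psi_u/2\big)_+.$$

We have $|\partial_u\psi_u|\le\frac12\sqrt d\,\delta|\ell_u|_2\psi_u$, and $(y-\tau)_+\le\tau^{1-s}y^s$ for $y\ge0$. The moment condition therefore gives $\|e_u\|\le C\tau^{1-s}\delta^s$.

Moreover, $|\partial_u\psi_u|\le\frac\tau2\psi_0+\frac\tau2|\psi_u-\psi_0|+e_u$. By Grönwall's inequality,

$$|\psi_1-\psi_0|\le e^{\tau/2}\Big(\frac\tau2\psi_0+\int_0^1e_u\,du\Big)\le\tau\psi_0+2\int_0^1e_u\,du.$$

Minkowski's inequality completes the proof. ∎
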